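# Matching the Last Layer Matches Every Layer: Guarantees for Data Subset Selection in Wide Tanh Networks Trained with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient matching methods such as GRAD-MATCH train a network on a small weighted subset whose gradient is close to that of the whole dataset. Their guarantees concern the gradient of all parameters, but their implementations match only the last layer. We prove that the two objectives are nearly equivalent for a class of deep networks that learn features. These are fully connected tanh networks with one output and any fixed depth, in the maximal update parametrization, trained for any fixed number of gradient steps with Gaussian weight noise of level $s>0$. With high probability, the error in all layers is at most $(s^{-1}\log(1/\delta))^{O(1)}$ times the sum of the last-layer error and a tolerance $\delta$. This holds for any $n$ inputs in the unit ball of any dimension, simultaneously for all $\ell_1$-bounded weights and selection histories. It requires width $M\log n$, where the non-explicit constant $M$ does not depend on the data. As a consequence, last-layer selection is nearly optimal for matching the full gradient, and accurate last-layer matching reproduces full-data training. We also show that logarithmic width is necessary, and that the bound fails for ReLU.

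## 1. Introduction

Training on well-chosen subsets is one way to reduce the cost of deep learning. GRAD-MATCH (Killamsetty et al., 2021a) repeatedly chooses a weighted subset whose gradient is close to the training or validation gradient. Its analysis bounds the excess loss of a convex model by the error of this match.

The algorithm that is run on deep networks is different. Per-example gradients are too large to handle, so it keeps only their last-layer block, which a forward pass provides. It then uses the selected subset to update *every* layer. In this paper we ask: *does a subset that matches the last-layer gradient also match the gradients that the selection never saw?*

There is reason to doubt it. Matching works by cancellation, and cancellation in one block of coordinates need not cause any in another. A network of width $m$ has $m$ last-layer coordinates and about $m^2$ coordinates in each hidden matrix. Moreover, the weights depend on earlier subsets and the subsets depend on the weights, so neither can be treated as independent of the other.

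### 1.1 Contributions of this work

Our positive results concern fully connected tanh networks with one output and Gaussian weight noise.

**The last layer controls all layers.** For any fixed depth and number of steps in the feature-learning regime, the full gradient error is at most a polylogarithmic multiple of the last-layer error, up to an arbitrarily small additive term (Theorem 1). The multiple is polynomial in the inverse noise level. The inputs need only be bounded, the width need only be a sufficiently large multiple of $\log n$, and the selection may be adversarial.

**Guarantees for last-layer selection.** In the same setting, an approximate solution of the last-layer selection problem approximately solves the full problem (Corollary 1). For Lipschitz and smooth losses, a run with small last-layer errors reproduces the predictions of full-data gradient descent (Theorem 2). No convexity is used. For the top hidden layer we also give explicit constants, valid at any training time (Theorem 3).

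**Limits.** The width cannot be $o(\log n)$, and the multiple cannot be a constant. With ReLU in place of tanh, the full error can be as large as the cube root of the last-layer error (Theorem 4).

### 1.2 Related work

Last-layer gradients are also used by BADGE (Ash et al., 2020), CRAIG (Mirzasoleiman et al., 2020) and GLISTER (Killamsetty et al., 2021b). A common justification bounds the gradient norm of one example by the norm of its gradient at the output (Katharopoulos & Fleuret, 2018). Such a bound says nothing about cancellation in a sum. Zhang et al. (2026) observe in language models that batches selected with output-layer gradients and with full gradients have aligned full gradients.

The Gram matrices of last-layer and full gradients of the output are the conjugate kernel and the neural tangent kernel. At initialization and infinite width they can be compared through explicit expansions (Daniely et al., 2016; Bietti & Bach, 2021; Simon et al., 2022). Our smoothing lemma uses the Hermite calculus behind such expansions. Qadeer et al. (2023) compare the two kernel predictors in low dimension, under conditions on the target and the residuals. Wilson et al. (2026) compare them for uncertainty quantification.

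For networks that learn features, the closest result we know is that of Chen et al. (2025). They show that at infinite width the features of a fixed generic dataset stay linearly independent. That gives no constant uniform over datasets, and it cannot hold when $m<n$. We start from the same infinite-width limit (Yang, 2020; Yang & Hu, 2021; see also Bordelon & Pehlevan, 2022).

## 2. The last-layer approximation through the lens of feature learning

**Notation.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ have Euclidean norm at most one. The list may contain training, validation and test inputs. On $\mathbb R^m$ we use the normalized inner product $\langle v,v'\rangle=\frac1m\sum_jv_jv'_j$ and its norm. Let $\sigma=\tanh$. The network has $L$ hidden layers of width $m$:

$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1}+\beta^\ell,\qquad h^\ell=\sigma(z^\ell),\qquad f(x;\theta)=\langle a,h^L\rangle .$$

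We measure parameters, and take gradients, in the norm

$$\|\theta\|^2=\tfrac1m\|W^1\|_F^2+\sum_{\ell\ge2}\|W^\ell\|_F^2+\sum_\ell\|\beta^\ell\|^2+\|a\|^2 .$$

Backpropagation computes $b^L=a$, $e^\ell=\sigma'(z^\ell)\odot b^\ell$ and $b^{\ell-1}=(W^\ell)^\top e^\ell$. Put $\bar h^\ell=(1,h^\ell)$. The orthogonal blocks of $\nabla f$ are then $h^L$ for the last layer and $e^\ell\otimes\bar h^{\ell-1}$ for hidden layer $\ell$.

Let $Z_0,Z_1,\dots$ be independent random parameters with independent entries. The entries are $N(0,1/m)$ in $W^2,\dots,W^L$ and $N(0,1)$ elsewhere. Gradient descent from $Z_0$ in the norm above is the maximal update parametrization, in which the features move by a constant amount at any width (Yang & Hu, 2021).

**Adaptive data subset selection.** Let $\chi_i(\theta)$ be the derivative of the $i$-th loss with respect to the output $f(x_i;\theta)$. We assume that this derivative is bounded by 1 in absolute value and is 1-Lipschitz in the output, as for the logistic and Huber losses. The target loss $\mathcal L$ weights the examples by a probability vector $u$, for instance the uniform one on the training or validation set. For subset weights $w\in\mathbb R^n$, define

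$$\mathrm{Err}(w,\theta)=\Big\|\sum_i(w_i-u_i)\chi_i\nabla f(x_i;\theta)\Big\|,\qquad \mathrm{Err}_{\rm last}(w,\theta)=\Big\|\sum_i(w_i-u_i)\chi_i\,h^L(x_i;\theta)\Big\| .$$

The first quantity appears in the analysis of GRAD-MATCH, and the second is its last-layer approximation. Always $\mathrm{Err}_{\rm last}\le\mathrm{Err}$.

A *$B$-bounded run* with noise level $s$ is a sequence

$$\theta_0=Z_0,\qquad \theta_{t+1}=\theta_t-\sum_ic^t_i\,\nabla f(x_i;\theta_t)+sZ_{t+1},\qquad \|c^t\|_1\le B. \tag{1}$$

Training on a subset with learning rate $\alpha$ is the case $c_i^t=\alpha w_i^t\chi_i(\theta_t)$. Mini-batch steps and warm starts also have this form.

**Theorem 1.** *For all $L\ge1$, $T\ge0$ and $B\ge1$ there is a constant $A$, and for all $s\in(0,1]$ and $\delta\in(0,\frac1{10})$ there is a constant $M=M(L,T,B,s,\delta)$, with the following property. Put*

$$\Lambda=\big(s^{-1}\log(1/\delta)\big)^A .$$

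*Take any $n\ge2$ inputs in the unit ball of any $\mathbb R^d$, and any width $m\ge M\log n$. With probability at least $1-e^{-m/M}$ over $Z_0,\dots,Z_T$, every $B$-bounded run, every $t\le T$ and every $\mu\in\mathbb R^n$ satisfy*

$$\Big\|\sum_i\mu_i\nabla f(x_i;\theta_t)\Big\|\le\Lambda\Big(\Big\|\sum_i\mu_ih^L(x_i;\theta_t)\Big\|+\delta\|\mu\|_1\Big). \tag{2}$$

*In particular, $\mathrm{Err}(w,\theta_t)\le\Lambda\big(\mathrm{Err}_{\rm last}(w,\theta_t)+\delta\|w-u\|_1\big)$ for all $w$.*

The coefficients may be chosen after seeing all the randomness. The additive term $\Lambda\delta$ tends to zero with $\delta$.

The proof is in Appendices B.1–B.4 and has three parts.

1. A neuron's coordinate of the last-layer error is an analytic function of its noisy incoming weights. If this function is small on average, so are its first three derivatives. Those derivatives contain the features of the layer below, so the argument can be repeated there.
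2. At infinite width, the backpropagated signal is built from exactly these derivatives. This includes the terms that record how training has correlated the weights with the features. The identity $\sigma\sigma'=-\sigma''/2$ closes the induction.
3. Every run is close to one that uses a bounded number of examples. Gaussian concentration handles all such runs at once, at width of order $\log n$.

## 3. Guarantees for GRAD-MATCH

### 3.1 The selection problem

GRAD-MATCH minimizes the matching error plus a ridge penalty, over weights supported on a few examples or mini-batches. Theorem 1 transfers any guarantee for the last-layer version of this problem to the full version.

**Corollary 1.** *On the event of Theorem 1, the following hold at every $\theta_t$.*

*(1) Let $\mathcal W$ be any set of weights with $\|w\|_1\le B$, and let $P\ge0$ be any penalty. If $\hat w\in\mathcal W$ minimizes $\mathrm{Err}_{\rm last}+P$ over $\mathcal W$ within a factor $\gamma$, then*

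$$\mathrm{Err}(\hat w)+P(\hat w)\le\Lambda\Big(\gamma\inf_{w\in\mathcal W}\big[\mathrm{Err}(w)+P(w)\big]+(B+1)\delta\Big).$$

*(2) Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\sum_iu_i\chi_i^2\,h^L(x_i)\otimes h^L(x_i)$. From last-layer gradients alone one can compute a probability vector $w$, supported on at most $k+2$ examples in the support of $u$, with*

$$\mathrm{Err}(w)\le2\Lambda\Big(\big(\textstyle\sum_{j>k}\omega_j\big)^{1/2}+\delta\Big).$$

*Proof.* Part (1) follows from Theorem 1 and $\mathrm{Err}_{\rm last}\le\mathrm{Err}$. Part (2) uses recombination, as in Hayakawa et al. (2022). Split each $\chi_ih^L(x_i)$ into its projection on the top $k$ eigenvectors and a remainder. Carathéodory's theorem gives $k+2$ points that preserve both the mean projection and the mean squared norm of the remainder. The latter equals $\sum_{j>k}\omega_j$, so Jensen's inequality gives $\mathrm{Err}_{\rm last}\le2(\sum_{j>k}\omega_j)^{1/2}$. ∎

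Independent sampling has root-mean-square error proportional to $k^{-1/2}$. Part (2) has a better rate in *all* layers, down to the level $\Lambda\delta$, whenever $\omega_j=O(j^{-2-c})$ for some $c>0$. Forward passes suffice to check this condition.

### 3.2 Tracking full-data training

Consider the subset run and the run on the target loss, both started at $Z_0$:

$$\theta_{t+1}=\theta_t-\alpha\sum_iw_i^t\chi_i(\theta_t)\nabla f(x_i;\theta_t)+sZ_{t+1},\qquad \bar\theta_{t+1}=\bar\theta_t-\alpha\nabla\mathcal L(\bar\theta_t)+\bar sZ_{t+1}.$$

**Theorem 2.** *In the setting of Theorem 1, after enlarging $A$ and $M$, the following holds with probability at least $1-e^{-m/M}$. Suppose that $0<\alpha\le B$ and $0\le\bar s\le s$, and that $\|w^t\|_1\le B$ and $\mathrm{Err}_{\rm last}(w^t,\theta_t)\le\varepsilon$ for all $t<T$. Then*

$$\max_{t\le T,\ i\le n}\big|f(x_i;\theta_t)-f(x_i;\bar\theta_t)\big|\le\Lambda(\varepsilon+\delta)+(s-\bar s)\log^A(1/\delta).$$

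The proof is in Appendix B.5. With shared noise, the last term vanishes. With $\bar s=0$ and $\varepsilon=\delta=s^{A+1}$, the bound is $O(s\log^A(1/s))$ as $s\to0$. Thus last-layer matching can also reproduce *noiseless* full-data gradient descent to any accuracy. The hypothesis concerns the error at every step, whether the subset is new or reused.

### 3.3 Explicit constants for the top hidden layer

**Theorem 3.** *Let $s\in(0,1]$ and $\delta\in(0,\frac1{10})$. Let $\theta=\theta^\circ+sZ$, where $Z$ is distributed as $Z_0$ and $\theta^\circ$ is any parameter independent of $Z$. With probability at least $1-4n^2e^{-m\delta^4/2}$, every $\mu$ satisfies*

$$\Big\|\sum_i\mu_i\,e^L(x_i)\otimes\bar h^{L-1}(x_i)\Big\|\le\frac{12\log(1/\delta)}{s}\,\max_j|a_j|\,\Big(\Big\|\sum_i\mu_ih^L(x_i)\Big\|+2\delta\|\mu\|_1\Big).$$

The proof is in Appendix B.1. For one hidden layer this covers the whole network, with any optimizer and at any training time.

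### 3.4 Connections to existing work

Let $K_t$ and $\Theta_t$ be the $n\times n$ conjugate and tangent kernel matrices at $\theta_t$. Since $\|\mu\|_1^2\le n\sum_i\mu_i^2$, inequality (2) gives

$$K_t\preceq\Theta_t\preceq2\Lambda^2\,(K_t+\delta^2nI).$$

In our setting, this is a comparison of the two kernels studied by Qadeer et al. (2023) that is uniform over datasets and dimensions, and that survives feature learning.

## 4. Limits of the last-layer approximation

Three restrictions in Theorem 1 are needed already for $L=1$ and $T=0$. Write $E_{\rm all}$ for the left side of (2), and $E_{\rm last}=\|\sum_i\mu_ih^1(x_i)\|$.

**Theorem 4.** *There are absolute constants $c,C,m_1>0$ such that the following hold, each with $\|\mu\|_1=1$.*

*(1) Let $\varepsilon\in(0,1)$, $m\ge m_1$ and $n>2\lceil2/\varepsilon\rceil^m$. For $n$ orthonormal inputs, with probability at least $0.9$ some $\mu$ has $E_{\rm last}\le\varepsilon$ and $E_{\rm all}\ge c$.*

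*(2) For every $k$ there are inputs in $[-1,1]$ and a vector $\mu$ whose almost sure limits as $m\to\infty$ satisfy $E_{\rm all}\ge\sqrt k\,E_{\rm last}>0$.*

*(3) Replace tanh by ReLU. For every $\varepsilon\in(0,1)$ there are three inputs and a vector $\mu$ whose limits satisfy $E_{\rm last}\le C\varepsilon^{3/2}$ and $E_{\rm all}\ge c\,\varepsilon^{1/2}$.*

The proof is in Appendix B.6.

## 5. Conclusions

For wide tanh networks trained with weight noise for a fixed number of steps, matching the last layer is nearly as good as matching the entire gradient. The guarantee is uniform over datasets and selection rules, and it holds while the features are being learned.

We have not estimated $A$, and $M$ comes from a limit theorem without a rate. We do not know whether the noise can be removed from Theorem 1. Other smooth activations, other architectures, and horizons that grow with the width remain open for deep networks.

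# Appendix

## A. Summary of Notation

| Notation | Explanation |
|---|---|
| $C$, $A$ | Constants depending only on $L,T,B$, which may grow from line to line |
| $\lambda$ | $s^{-1}\log(1/\delta)$, which is at least 2 |
| $\kappa$ | $\lceil\log(1/\delta)\rceil$, which is at least 3 |
| $\Vert v\Vert_r$ | The $L^r$ norm of a random variable |
| $\otimes$ | Tensor product of Hilbert spaces; juxtaposition is the pointwise product |
| $P\lesssim P'$ | $P\le\lambda^A(P'+\delta)$; this may be chained a bounded number of times |

## B. Proofs of the Technical Results

### B.1 A smoothing inequality, and proof of Theorem 3

**Lemma 1.** *Let $g$ be a standard Gaussian vector in a Euclidean space. Let $z_i=z_i^\circ+s\langle g,y_i\rangle$, with fixed $z_i^\circ$ and $\|y_i\|\le\sqrt2$. Let $F_i$ be vectors in a Hilbert space, and let $\|\mu\|_1\le1$. For $j=1,2,3$,*

$$\mathbb E\Big\|\sum_i\mu_i\sigma^{(j)}(z_i)\,y_i^{\otimes j}\otimes F_i\Big\|^2\le(12\lambda)^{2j}\Big(\mathbb E\Big\|\sum_i\mu_i\sigma(z_i)F_i\Big\|^2+\delta^2\max_i\|F_i\|^2\Big).$$

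*Proof.* Normalize $\max_i\|F_i\|=1$. Let $\Phi(g)=\sum_i\mu_i\sigma(z_i)F_i$, and let $\Phi_\nu$ be its Hermite component of degree $\nu$. The left side is $s^{-2j}\mathbb E\|D^j\Phi\|^2$, where $D^j\Phi$ is the tensor of $j$-th derivatives. For every order $j$,

$$\mathbb E\|D^j\Phi\|^2=\sum_\nu(\nu)_j\,\mathbb E\|\Phi_\nu\|^2,\qquad(\nu)_j=\nu(\nu-1)\cdots(\nu-j+1).$$

Since $|\tanh|\le1$ on the strip $|\mathrm{Im}\,z|\le\pi/4$, Cauchy's estimate gives $|\sigma^{(\kappa)}|\le\kappa!\,(4/\pi)^\kappa$. Hence $\|D^\kappa\Phi\|\le(2\kappa)^\kappa$.

Put $J=8e^2\kappa^2$. For $\nu>J$ we have $(\nu)_\kappa\ge(\nu)_j(J/2)^{\kappa-j}$. So the degrees above $J$ contribute at most

$$(J/2)^{j-\kappa}(2\kappa)^{2\kappa}\le J^je^{-2\kappa}\le J^j\delta^2 .$$

The other degrees contribute at most $J^j\,\mathbb E\|\Phi\|^2$. Finally, $\sqrt J\le12\log(1/\delta)$. ∎

*Proof of Theorem 3.* Condition on $\theta^\circ$ and on the layers below $L$. The neurons of layer $L$ are then independent, and each satisfies Lemma 1 with $y_i=\bar h^{L-1}(x_i)$ and $F_i=1$.

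Consider the Gram matrices of the vectors $\sigma'(z^L(x_i))\otimes y_i$ and of the vectors $h^L(x_i)$. Each entry is an average of $m$ independent terms lying in an interval of length 2. By Hoeffding's inequality, all entries are within $\delta^2$ of their means with the stated probability.

Let $P^2$ and $Q^2$ be the two quadratic forms at a vector with $\|\mu\|_1\le1$. Lemma 1, applied to the mean matrices, gives

$$P^2\le(12\lambda)^2(Q^2+2\delta^2)+\delta^2 .$$

Thus $P\le12\lambda(Q+2\delta)$. The left side in the theorem is at most $P\max_j|a_j|$. ∎

### B.2 The infinite-width limit

A *schedule* is a finite set of *queries* $q$. Each has an input $x_q$ in the unit ball, a time $t(q)\in\{0,\dots,T\}$ and a coefficient $c_q$, with $\sum_{t(q)=t}|c_q|\le B$ for each $t$. A schedule defines a run (1) whose step $t$ uses the queries of time $t$. Queries of time $T$ are *test queries*, and the others are *training queries*.

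A subscript $q$ denotes a vector computed at $(x_q,\theta_{t(q)})$. Write $p\prec q$ for $t(p)<t(q)$, and put $\tau_q=1+s^2t(q)$.

We use the Master Theorem for tensor programs (Yang & Hu, 2021, Theorem 7.4; see also Yang, 2020, Box 1), which takes the following form here.

**Master Theorem.** *Fix a schedule and let $m\to\infty$. The average over coordinates of any pseudo-Lipschitz function of the vectors $z_q^\ell,h_q^\ell,b_q^\ell,e_q^\ell$ of layer $\ell$ converges almost surely to its expectation under the following random variables, which we denote by the same letters.*

*Layer $\ell$ carries two independent centered Gaussian families, with*

$$\mathbb E\,\xi_p^\ell\xi_q^\ell=\min(\tau_p,\tau_q)\langle\bar h_p^{\ell-1},\bar h_q^{\ell-1}\rangle,\qquad\mathbb E\,\zeta_p^\ell\zeta_q^\ell=\min(\tau_p,\tau_q)\langle e_p^{\ell+1},e_q^{\ell+1}\rangle .$$

*Inner products of random variables are taken in $L^2$. We have $h_q^\ell=\sigma(z_q^\ell)$ and $e_q^\ell=\sigma'(z_q^\ell)b_q^\ell$, where*

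$$z_q^\ell=\xi_q^\ell+\sum_{p\prec q}\phi_{qp}^\ell e_p^\ell,\qquad b_q^\ell=\zeta_q^\ell+\sum_{p\prec q}\psi_{qp}^\ell h_p^\ell+\rho_q^\ell h_q^\ell, \tag{3}$$

*with deterministic coefficients*

$$\begin{aligned}
\phi_{qp}^\ell&=-c_p\langle\bar h_p^{\ell-1},\bar h_q^{\ell-1}\rangle+\tau_p\,\mathbb E\,\frac{\partial h_q^{\ell-1}}{\partial\zeta_p^{\ell-1}},\\
\psi_{qp}^\ell&=-c_p\langle e_p^{\ell+1},e_q^{\ell+1}\rangle+\tau_p\,\mathbb E\,\frac{\partial e_q^{\ell+1}}{\partial\xi_p^{\ell+1}},\qquad
\rho_q^\ell=\tau_q\,\mathbb E\,\frac{\partial e_q^{\ell+1}}{\partial\xi_q^{\ell+1}} .
\end{aligned}\tag{4}$$

*Derivatives treat the Gaussian variables as separate symbols and the coefficients as constants. The boundary values are $h_q^0=x_q$ and $e_q^{L+1}=1$, with zero derivatives.*

To obtain this form, write a hidden matrix at time $t$ as

$$G_0+s(G_1+\dots+G_t)-\sum_{t(p)<t}c_p\,e_p\otimes h_p,$$

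and treat the biases and $a$ in the same way. The last sum gives the terms containing $c_p$. Each $G_v$ contributes a Gaussian part and a derivative term. Adding these over $v$ gives $\xi$, $\zeta$ and the factors $\tau$. All nonlinearities in the program are pseudo-Lipschitz.

For a variable $v$ of one layer, define

$$[v]_r=\sum_p\big(\|\partial v/\partial\xi_p\|_r+\|\partial v/\partial\zeta_p\|_r\big).$$

The constants in the next lemma do not depend on the number of queries or on their inputs.

**Lemma 2.** *For every schedule, query $q$, layer $\ell$ and $r\ge2$,*

$$\sum_p|\phi_{qp}^\ell|+\sum_p|\psi_{qp}^\ell|+|\rho_q^\ell|+\|\zeta_q^\ell\|_2\le C,\qquad|b_q^\ell|\le|\zeta_q^\ell|+C,\qquad[h_q^\ell]_r+[e_q^\ell]_r\le r^C .$$

*Proof.* We induct in the order of computation: by time, and within each time first up the layers and then down. There are $2L(T+1)$ stages. Maxima below range over queries already treated, including $q$ where it is available.

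In a forward stage, (3) and (4) give

$$\sum_p|\phi_{qp}^\ell|\le2BT+(T+1)[h_q^{\ell-1}]_2,\qquad[h_q^\ell]_r\le[z_q^\ell]_r\le1+\sum_p|\phi_{qp}^\ell|\,[e_p^\ell]_r .$$

In a backward stage, $\|\zeta_q^\ell\|_2\le\sqrt{T+1}\,\|e_q^{\ell+1}\|_2$, and

$$S:=\sum_p|\psi_{qp}^\ell|+|\rho_q^\ell|\le BT\max_p\|e_p^{\ell+1}\|_2^2+(T+1)[e_q^{\ell+1}]_2 .$$

Since $|\sigma|,|\sigma'|,|\sigma''|\le1$, we get $|e_q^\ell|\le|b_q^\ell|\le|\zeta_q^\ell|+S$ and

$$[e_q^\ell]_r\le1+S\max_p[h_p^\ell]_r+\|b_q^\ell\|_{2r}\,[z_q^\ell]_{2r}.$$

Gaussian moments give $\|b_q^\ell\|_{2r}\le C\sqrt r$. So each stage preserves bounds of the stated form. ∎

### B.3 The inequality at infinite width

Fix a schedule with test inputs $x_1,\dots,x_n$, and fix $\|\mu\|_1\le1$. Write $z^\ell(x)$, $\phi_p^\ell(x)$ and so on for the quantities of a test query. From now on $p$ and $p'$ range over training queries.

For a function $F$ from the test inputs to a Hilbert space, put

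$$|F|=\Big\|\sum_i\mu_iF(x_i)\Big\|,\qquad\|F\|_\infty=\max_i\|F(x_i)\| .$$

Random variables are regarded as vectors in the $L^2$ space of their layer. We use two elementary facts without comment:

- Dropping a tensor factor $\bar h$, or replacing it by $h$, does not increase $|\cdot|$.
- If $v$ does not depend on $x$, then $\big|\,\mathbb E[vX]\,F\,\big|\le\|v\|_2\,|X\otimes F|$.

**Proposition 1.** *For every $\ell$, we have $|e^\ell\otimes\bar h^{\ell-1}|\lesssim|h^L|$.*

*Proof.*

**Step 1: smoothing and truncation.** By the covariance formula, the Gaussian variables of the test queries can be realized as

$$\xi^\ell(x)=\xi^{\rm old}(x)+s\langle g,\bar h^{\ell-1}(x)\rangle .$$

Here $g$ is standard Gaussian on the span of the $\bar h^{\ell-1}(x_i)$. It is independent of $\xi^{\rm old}$ and of all variables of training queries. Indeed, $\xi^{\rm old}$ is obtained by lowering $\tau_q$ to $1+s^2(T-1)$ for the test queries. This value is nonnegative and at least every $\tau_p$.

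By (3), $z^\ell(x)$ depends on $g$ only through the displayed term. Applying Lemma 1 conditionally on everything else gives, for $j=1,2,3$,

$$\big|\sigma^{(j)}(z^\ell)\otimes(\bar h^{\ell-1})^{\otimes j}\otimes F\big|\le(12\lambda)^j\big(|h^\ell\otimes F|+\delta\|F\|_\infty\big). \tag{5}$$

Next let $v$ be a variable of layer $\ell$ that does not depend on $x$. Split it at the level $e\|v\|_{2\kappa+2}$. By Markov's inequality, the part above this level has $L^2$ norm at most $e^{-\kappa}\|v\|_{2\kappa+2}$. Since $\sigma^{(j)}$ is bounded,

$$\big|v\,\sigma^{(j)}(z^\ell)\otimes F\big|\le C\|v\|_{2\kappa+2}\big(|\sigma^{(j)}(z^\ell)\otimes F|+\delta\|F\|_\infty\big). \tag{6}$$

Both inequalities can be summed over any family with $\sum_p\|F_p\|_\infty\le C$.

**Step 2: recursions for the coefficients.** For $j=1,2$, define

$$Y_j^\ell(x)=\sigma^{(j)}(z^\ell(x))\Big(\zeta^\ell(x)+\sum_p\psi_p^\ell(x)h_p^\ell\Big)-\tfrac12\rho^\ell(x)\,\sigma^{(j+1)}(z^\ell(x)). \tag{7}$$

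Because $\sigma\sigma'=-\sigma''/2$, we have $Y_1^\ell=e^\ell$ and $Y_2^\ell(x)=\partial e^\ell(x)/\partial\xi^\ell(x)$. Lemma 2 gives $\|Y_j^\ell\|_\infty\le C$. The chain rule in (4) gives

$$\phi_p^{\ell+1}(x)=-c_p\langle\bar h_p^\ell,\bar h^\ell(x)\rangle+\tau_p\sum_{p'}\phi_{p'}^\ell(x)\,\mathbb E\Big[\sigma'(z^\ell(x))\frac{\partial e_{p'}^\ell}{\partial\zeta_p^\ell}\Big], \tag{8}$$

$$\begin{aligned}\psi_p^{\ell-1}(x)={}&-c_p\langle e_p^\ell,e^\ell(x)\rangle+\tau_p\sum_{p'}\phi_{p'}^\ell(x)\,\mathbb E\Big[Y_2^\ell(x)\frac{\partial e_{p'}^\ell}{\partial\xi_p^\ell}\Big]\\&+\tau_p\sum_{p'}\psi_{p'}^\ell(x)\,\mathbb E\Big[\sigma'(z^\ell(x))\frac{\partial h_{p'}^\ell}{\partial\xi_p^\ell}\Big].\end{aligned} \tag{9}$$

Also $\rho^{\ell-1}(x)=(1+s^2T)\,\mathbb E\,Y_2^\ell(x)$. The starting values are

$$\phi_p^1(x)=-c_p\langle\bar h_p^0,\bar h^0(x)\rangle,\qquad\psi_p^L=-c_p,\qquad\rho^L=0 .$$

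Take maxima over $x$ in (8) and (9), sum over $p$, and use Lemma 2. An upward induction for $\phi$, followed by a downward induction for $\psi$, gives

$$\sum_p\|\phi_p^\ell\|_\infty+\sum_p\|\psi_p^\ell\|_\infty\le C. \tag{10}$$

**Step 3: the forward coefficients.** We claim that whenever $\|F\|_\infty\le C$,

$$\sum_p|\phi_p^\ell F|\lesssim|\bar h^{\ell-1}\otimes F| . \tag{11}$$

For $\ell=1$ this follows from $\sum_p|c_p|\le BT$. For the inductive step, (8) and Lemma 2 give

$$\sum_p|\phi_p^{\ell+1}F|\le C|\bar h^\ell\otimes F|+C\sum_{p'}\big|\phi_{p'}^\ell\,\sigma'(z^\ell)\otimes F\big| .$$

Apply the inductive hypothesis to $\sigma'(z^\ell)\otimes F$, and then (5). The last sum is

$$\lesssim|\bar h^{\ell-1}\otimes\sigma'(z^\ell)\otimes F|\lesssim|h^\ell\otimes F| ,$$

which proves (11).

**Step 4: one layer of backpropagation.** Define

$$N_\ell=|e^{\ell+1}\otimes h^\ell|+\sum_p|\psi_p^\ell h^\ell|+|\rho^\ell h^\ell| .$$

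Put $H=(\bar h^{\ell-1})^{\otimes j}$. We claim that

$$|Y_j^\ell\otimes H|\lesssim N_\ell\qquad(j=1,2). \tag{12}$$

We bound the three terms of (7) separately.

*The $\psi$ term.* The variables $h_p^\ell$ are bounded by 1. So this term contributes at most $\sum_p|\psi_p^\ell\sigma^{(j)}(z^\ell)\otimes H|$. By (5) and (10), this is $\lesssim\sum_p|\psi_p^\ell h^\ell|$.

*The $\rho$ term.* By (5) with order $j+1$, it contributes $\lesssim|\rho^\ell h^\ell|$.

*The $\zeta$ term.* Here $\zeta^\ell(x)$ is correlated with $z^\ell(x)$. Condition on the variables $\xi^\ell$. Write $\zeta^\ell(x_i)=\langle g',k_i\rangle$ and $\zeta_p^\ell=\langle g',k_p\rangle$ for a standard Gaussian vector $g'$. Then $\|k_p\|\le C$, and the $k_i$ have the same Gram matrix as $\sqrt{1+s^2T}\,e^{\ell+1}(x_i)$.

For a smooth vector field $U$ that grows polynomially together with its derivatives, Gaussian integration by parts gives (Nualart, 2006, Section 1.3)

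$$\mathbb E\big(\langle g',U\rangle-\operatorname{div}U\big)^2\le\mathbb E\|U\|^2+\mathbb E\|DU\|^2 .$$

Apply this to each $H$-coordinate of

$$U=\sum_i\mu_i\,\sigma^{(j)}(z^\ell(x_i))\,k_i\otimes H(x_i).$$

The quantity to bound is the $L^2$ norm of $\langle g',U\rangle$. The field $U$ depends on $g'$ only through the $\zeta_p^\ell$. So both $\|DU\|$ and $\|\operatorname{div}U\|$ are at most $\sum_p\|k_p\|\,\|\partial U/\partial\zeta_p^\ell\|$. Therefore

$$\begin{aligned}|\sigma^{(j)}(z^\ell)\zeta^\ell\otimes H|\le{}&C\big|\sigma^{(j)}(z^\ell)\otimes e^{\ell+1}\otimes H\big|\\&+C\sum_{p,p'}\Big|\frac{\partial e_{p'}^\ell}{\partial\zeta_p^\ell}\,\phi_{p'}^\ell\,\sigma^{(j+1)}(z^\ell)\otimes e^{\ell+1}\otimes H\Big| .\end{aligned}$$

The first term is $\lesssim N_\ell$ by (5). In the second, we remove the derivative by (6), using (10) and $[e_{p'}^\ell]_{2\kappa+2}\le\lambda^C$. We then apply (11) and (5). The second term is thus

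$$\lesssim\sum_{p'}\big|\phi_{p'}^\ell\,\sigma^{(j+1)}(z^\ell)\otimes e^{\ell+1}\otimes H\big|\lesssim\big|\sigma^{(j+1)}(z^\ell)\otimes e^{\ell+1}\otimes(\bar h^{\ell-1})^{\otimes(j+1)}\big|\lesssim|h^\ell\otimes e^{\ell+1}| .$$

This proves (12).

**Step 5: descending through the layers.** Let $\ell\ge2$. By (12), the first and third terms of $N_{\ell-1}$ are $\lesssim N_\ell$. For the second, (9) and Lemma 2 give

$$\sum_p|\psi_p^{\ell-1}h^{\ell-1}|\le C|e^\ell\otimes h^{\ell-1}|+C\sum_{p'}|\phi_{p'}^\ell Y_2^\ell\otimes h^{\ell-1}|+C\sum_{p'}|\psi_{p'}^\ell\sigma'(z^\ell)\otimes h^{\ell-1}| .$$

Each term on the right is $\lesssim N_\ell$. For the first, use (12). For the second, use (11) and then (12) with $j=2$. For the third, use (5) and (10).

Hence $N_{\ell-1}\lesssim N_\ell$. Since $N_L\le(1+BT)|h^L|$, every $N_\ell$ is $\lesssim|h^L|$. Now (12) with $j=1$ proves the proposition. ∎

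### B.4 Proof of Theorem 1

We return to finite width. Define

$$\mathrm{tail}_V(x;\theta)=\max_\ell\big\|(|b^\ell|-V)_+\big\|,$$

where the absolute value and the positive part are taken coordinatewise.

**Lemma 3.** *Let $x,x'$ lie in the unit ball. Suppose that, in both $\theta$ and $\theta'$, the norm of $a$ and the operator norms of $W^2,\dots,W^L$ are at most $C$. Let $\Delta$ bound $\|x-x'\|$, $\|z^1-z'^1\|$ and $\|a-a'\|$, as well as $\|W^\ell-W'^\ell\|_{\rm op}$ and $\|\beta^\ell-\beta'^\ell\|$ for $\ell\ge2$. Then $|f(x;\theta)-f(x';\theta')|\le C\Delta$, and for every $V\ge1$,*

$$\|\nabla f(x;\theta)-\nabla f(x';\theta')\|+\max_\ell\|b^\ell-b'^\ell\|\le C\big(V\Delta+\mathrm{tail}_V(x';\theta')\big).$$

*Proof.* The forward recursion gives $\|z^\ell-z'^\ell\|\le C\Delta$. Since $|\sigma'(z)-\sigma'(z')|\le\min(1,|z-z'|)$,

$$\|e^\ell-e'^\ell\|\le\|b^\ell-b'^\ell\|+V\|z^\ell-z'^\ell\|+\mathrm{tail}_V(x';\theta').$$

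Also $\|b^{\ell-1}-b'^{\ell-1}\|\le C\|e^\ell-e'^\ell\|+C\Delta$. Induct downward, and use the formulas for the blocks of $\nabla f$. ∎

By Lemma 2, there is a function $V(\varepsilon)=C\sqrt{\log(1/\varepsilon)}$ such that, in the limit of any schedule,

$$\|(|b_q^\ell|-V(\varepsilon))_+\|_2<\varepsilon/2\qquad\text{for all }\varepsilon\in(0,\tfrac1{10}).$$

Along with (2), we prove that on the same event every run satisfies

$$\mathrm{tail}_{V(\delta)}(x_i;\theta_t)\le\delta\qquad\text{for all }i\text{ and }t\le T. \tag{13}$$

By a union bound over times, it suffices to treat $t=T$. By homogeneity, we may take $\|\mu\|_1=B$, and we write $c^T=\mu$. Let $\eta<\delta$ be a small positive number to be chosen. Put $N=\lceil\eta^{-2}\rceil$ and $Q=N(T+1)$.

**Step 1: norm bounds.** Let $\mathcal E_0$ be the event that, in every $Z_t$, the matrices $W^2,\dots,W^L$ have operator norm at most 3 and the vectors $a$, $\beta^\ell$ and $W^1x_i$ have norm at most 3. By Gaussian concentration, it fails with probability at most $(T+1)(2L+n)e^{-m/2}$.

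The activations are bounded, so $\|\nabla f\|$ is bounded in terms of $\|a\|$ and the operator norms of $W^2,\dots,W^L$. By induction on $t$, all these quantities are at most $C$ along every $B$-bounded run on $\mathcal E_0$.

**Step 2: sparsification.** We use Maurey's argument (Pisier, 1981). For each $t\le T$, the vector $\sum_ic_i^t\nabla f(x_i;\theta_t)$ is a convex combination of $0$ and the vectors $\pm B\nabla f(x_i;\theta_t)$. An average of $N$ independent samples from this combination has mean squared error at most $C/N$. So the vector is within $C\eta$ of some sum of $N$ terms

$$\sum_{t(q)=t}c_q\nabla f(x_{i_q};\theta_t),\qquad c_q\in\{0,\pm B/N\}.$$

Call the list $\pi=(i_q,c_q)_{q\le Q}$ a *pattern*. There are at most $(3n)^Q$ patterns.

**Step 3: good seeds.** Padding the inputs with zeros changes neither side of (2), so assume $d\ge Q$. For each pattern, fix a linear isometry $U_\pi:\mathbb R^Q\to\mathbb R^d$ whose range contains its inputs. Let $\theta^\pi$ denote $\theta$ with $W^1$ replaced by $W^1U_\pi$. This map is a contraction. It preserves the forward and backward passes at the inputs of the pattern, and the norms of combinations of their gradients.

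Round each $U_\pi^\top x_{i_q}$ to a fixed finite $\eta$-net of the unit ball of $\mathbb R^Q$. This yields a schedule from a finite list that does not depend on $n$, $d$ or the data. Call a seed $(Z'_0,\dots,Z'_T)$ *good* for such a schedule if:

- all its matrices, including the first, have operator norm at most 3 for our norms, and its vectors $a$ have norm at most 3;
- every query in the resulting run has $\mathrm{tail}_{V(\varepsilon)}\le\varepsilon/2$ for both $\varepsilon=\eta$ and $\varepsilon=\delta$;
- the test queries satisfy $\|\sum_qc_q\nabla f_q\|\le\lambda^A(\|\sum_qc_qh_q^L\|+\delta)$.

By Proposition 1, we can choose $A=A(L,T,B)$ so that the last inequality is strict in the limit. By the Master Theorem, a random seed is therefore good with probability tending to one. The list of schedules is finite. So this probability is at least $1/2$ for all of them once $m\ge m_0(L,T,B,s,\delta,\eta)$.

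In our parameter norm, $(Z_0^\pi,\dots,Z_T^\pi)$ is $m^{-1/2}$ times a standard Gaussian vector. By Gaussian isoperimetry, it lies within distance $\eta$ of a good seed, except with probability $e^{-m\eta^2/2}$. Let $\mathcal E_1$ be the event that this holds for every pattern. It fails with probability at most $(3n)^Qe^{-m\eta^2/2}$.

**Step 4: comparison.** Work on $\mathcal E_0\cap\mathcal E_1$. Take any run and any $\mu$, and let $\pi$ be their pattern. Let $\theta'_t$ be the exact run of the rounded schedule from a good seed within distance $\eta$. As in Step 1, its matrices and its vector $a$ have norm at most $C$. This now includes the operator norm of the first matrix.

Put $\Delta_t=\|\theta_t^\pi-\theta'_t\|$. Then $\Delta_0\le\eta$. Step 2 and Lemma 3 give

$$\Delta_{t+1}\le CV(\eta)(\Delta_t+\eta).$$

Apply them once more at time $T$. The two norms in (2) then differ from their counterparts for the good seed by at most $(CV(\eta))^{T+1}\eta$. The same bound holds for the vectors $b^\ell$ of the test queries. Choose $\eta$ so that this quantity is at most $\delta/2$.

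The third property of a good seed now gives (2), with $A$ increased by one. For (13), take $\mu$ supported on $i$, with all test queries of the pattern equal to $i$. Then use the second property and the fact that the tail is 1-Lipschitz in $b^\ell$.

Finally, $\eta$, $Q$ and $m_0$ depend only on $L,T,B,s,\delta$. For $M$ large and $m\ge M\log n$, we have $m\ge m_0$, and the failure probabilities sum to at most $e^{-m/M}$. ∎

### B.5 Proof of Theorem 2

The subset run is $B^2$-bounded. Work on the event of Appendix B.4 with $B^2$ in place of $B$. The norm bounds of Step 1 also hold for $\bar\theta_t$.

Let $\|\theta\|_*$ be the maximum of $\|W^1x_i+\beta^1\|$ over $i$, of $\|W^\ell\|_{\rm op}$ and $\|\beta^\ell\|$ over $\ell\ge2$, and of $\|a\|$. Then $\|\theta\|_*\le2\|\theta\|$, and $\|Z_t\|_*\le6$ on $\mathcal E_0$.

Put $\Delta_t=\|\theta_t-\bar\theta_t\|_*$. Lemma 3, inequality (13) and the assumptions on the loss give

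$$\|\nabla\mathcal L(\theta_t)-\nabla\mathcal L(\bar\theta_t)\|\le C\big(V(\delta)\Delta_t+\delta\big).$$

Subtracting the two updates, we obtain

$$\Delta_{t+1}\le CV(\delta)\Delta_t+C\big(\mathrm{Err}(w^t,\theta_t)+\delta+s-\bar s\big),\qquad\Delta_0=0 .$$

Theorem 1 gives $\mathrm{Err}(w^t,\theta_t)\le\Lambda(\varepsilon+(B+1)\delta)$. Iterating the recursion costs a factor $C(CV(\delta))^T$, which is at most a fixed power of $\log(1/\delta)$. By Lemma 3, the predictions differ by at most $C\Delta_t$. Enlarging $A$ completes the proof. ∎

### B.6 Proof of Theorem 4

**(1)** Let $c_0^2=\mathbb E\,\sigma'(\sqrt2g)^2$ with $g\sim N(0,1)$. By the law of large numbers, for $m\ge m_1$ each $i$ has $\|e^1(x_i)\|\ge c_0/2$ with probability at least $0.95$. By Markov's inequality, with probability at least $0.9$ this holds for at least half of the indices.

Divide $[-1,1]^m$ into $\lceil2/\varepsilon\rceil^m$ cubes of side at most $\varepsilon$. Two of these indices have their vectors $h^1$ in the same cube. Give them the weights $\frac12$ and $-\frac12$. Then $E_{\rm last}\le\varepsilon$. The two inputs are orthogonal, so their $W^1$ gradients are orthogonal, and $E_{\rm all}\ge c_0/4$.

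For the other two parts, take $d=1$ and put $\Phi(\beta,g)=\sum_i\mu_i\sigma(\beta+gx_i)$, with $\beta$ and $g$ independent standard Gaussians. By the strong law of large numbers,

$$E_{\rm last}^2\to\mathbb E\,\Phi^2,\qquad E_{\rm all}^2\to\mathbb E\,\Phi^2+\mathbb E\|D\Phi\|^2 .$$

**(2)** Take more than $k(k+1)/2$ distinct inputs. By counting dimensions, some $\mu\ne0$ makes all Hermite components of $\Phi$ of degree below $k$ vanish. Then $\mathbb E\|D\Phi\|^2\ge k\,\mathbb E\,\Phi^2$.

It remains to check that $\Phi$ is not identically zero. If it were, letting $r\to\infty$ in $\Phi(-ry,r)$ would give $\sum_i\mu_i\operatorname{sign}(x_i-y)=0$ for all $y$. This forces $\mu=0$.

**(3)** Take the inputs $-\varepsilon,0,\varepsilon$ and $\mu=(\frac14,-\frac12,\frac14)$. For ReLU, $\Phi=\frac14(\varepsilon|g|-|\beta|)_+$. Hence $\mathbb E\,\Phi^2=O(\varepsilon^3)$, while

$$\mathbb E(\partial_\beta\Phi)^2=\tfrac1{16}\,\mathbb P(|\beta|<\varepsilon|g|)=\frac{\arctan\varepsilon}{8\pi}\ge\frac{\varepsilon}{32}.\qquad∎$$
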